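# Universality and Termination Analysis for Generalized Plans with Imprecise Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

Termination of generalized plans is undecidable when actions change counters by exact amounts, and decidable when the amounts are only qualitative. This paper asks whether exactness is the cause of the difficulty. We let an adversary replace each unit increment or decrement by any amount in $[1/K,K]$. For every known bound $K$, we show that four such counters, tested only for zero, can simulate any counter program correctly on *every* execution. Consequently, no sound and effective proof system certifies all four-counter plans that terminate in spite of these errors. We also show that four is the minimum. For deterministic plans with three counters, a given integer initial state and any rational $K>1$, we present an algorithm that always establishes either that the exact execution terminates or that some imprecise execution does not. Reliable universal computation therefore needs exactly four imprecise counters, however small or large the bounded imprecision is.

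## 1. Introduction

A generalized plan uses loops to solve many planning problems at once, and it is useful only if those loops terminate. The analysis of such plans rests on two models of numeric actions. Under deterministic semantics, actions change counters by exact amounts, and two counters make termination undecidable (Minsky, 1967). Under qualitative semantics, only the direction of each change is known, and the Sieve algorithm decides termination (Srivastava et al., 2011).

Srivastava (2023) attributes this decidability to the imprecision of qualitative actions, and develops a stronger but incomplete test for deterministic semantics. This suggests a natural target for termination analysis. The classical undecidability proofs break down after a single miscount, whereas a plan for a real agent should tolerate small errors. One could therefore hope for a sound test that certifies every plan whose termination *does not depend on exact amounts*.

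This paper determines when such a test exists. We consider executions in which an adversary chooses the size of every unit effect from $[1/K,K]$, and prove three results.

1. **Four imprecise counters are universal.** Given $K$, any counter program can be compiled into a four-counter policy that reproduces its behavior whatever the adversary does (Theorem 1).
2. **The target is unattainable in general.** No sound and effective proof system for termination from all initial states covers all error-tolerant policies with four counters. With five counters, none covers even those that always stop in linear time (Theorem 2).
3. **Three imprecise counters are not universal.** For deterministic policies with three counters and a given integer initial state, the desired test exists for every $K>1$ (Theorem 3). It places no restriction on the loop structure and allows arbitrary comparisons of counters with constants.

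Two insights lead to these results. The first is that an imprecise counter can hold an exact number as the *height of a tower of exponentials*, because constant-factor errors do not change that height. The second is that an infinite execution with three counters has a hierarchical structure. It consists of simple loops that transfer one counter into another, and of sequences of transfers that change the ratio between the counters. Small errors let us stretch both levels, so that a finite piece of the execution can be repeated forever.

These are computability results. The simulation has non-elementary overhead, and we make no efficiency claim for the test.

Sec. 2 reviews related work and Sec. 3 defines the model. Sec. 4 describes the simulation and the test, Sec. 5 proves the results, and Sec. 6 lists the questions that remain.

## 2. Related Work

### 2.1 Termination Tests for Counter-Based Plans

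Srivastava et al. (2012) relate plans with loops to abacus programs and analyze restricted loop structures. Srivastava et al. (2011, 2015) introduce qualitative semantics and the Sieve algorithms, and compare the expressiveness of several action models. Bonet and Geffner (2020) reduce qualitative numeric planning to non-deterministic planning. Sieve remains the basis of current verifiers for learned policies (Drexler et al., 2026). Belle (2018) gives logical accounts of correctness for plans with noisy actions.

Our starting point is the work of Srivastava (2023), which analyzes finite-memory policies through directed elimination trees. That work also observes that its analysis extends to effects for which only bounds are known.

### 2.2 Unreliable Counters

Undecidability is known for several models of unreliable counters. Mayr (2003) proves it for termination of lossy counter machines on all inputs. The closest model to ours is that of dense-choice counter machines (Xie et al., 2003; Bouchy et al., 2014), where reachability is undecidable with four purely dense counters. In that model, all counters updated in one step share the same non-deterministically chosen amount.

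These reductions encode a computation in *some* executions, and other executions may fail. Our simulation is correct in *all* executions, with the amounts chosen independently. This rules out even algorithms that may answer arbitrarily whenever errors affect the outcome. The goal is that of fault-tolerant computation, studied for Turing machines under random faults by Çapuni and Gács (2021).

### 2.3 Robustness and Decidability

For several classes of dynamical systems, robustness to perturbations implies decidability (Asarin & Bouajjani, 2001; Bournez et al., 2013). Neumann and Tembo (2026) obtain a result of this kind for linear loops. Henzinger and Raskin (2000) show that undecidability for timed and hybrid automata survives a topological form of robustness. Our notion of a robust test follows the $\delta$-complete procedures of Gao et al. (2012).

We use three classical ideas: Minsky's (1967) prime-power encoding, the self-covering argument of Karp and Miller (1969), and the folklore fact that the height of a tall exponential tower is insensitive to its bases.

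## 3. Problem Formulation

Let $\mathcal V$ be a finite set of variables. A *state* assigns a non-negative real number to each variable.

**Definition 1.** A *finite-memory policy* consists of a finite set of control states, an initial control state, and finitely many edges between control states. Each edge has a *condition* and an *effect*. A condition is a Boolean combination of comparisons between a variable and a natural number. An effect is $\oplus x$, $\ominus x$ or *skip*, and the condition of an edge with effect $\ominus x$ includes $x>0$. A policy is *deterministic* if the conditions on the edges leaving each control state are pairwise inconsistent.

Actions with several effects or larger constants are written as paths of such edges. An edge may also carry a label, which represents an externally visible action. A *configuration* is a control state together with a state.

**Definition 2.** Let $K\ge1$. A *$K$-execution* is a maximal sequence of steps along edges whose conditions hold. The effect $\oplus x$ replaces $x$ by $x+\delta$, and $\ominus x$ replaces $x$ by $\max(0,x-\delta)$. The amount $\delta\in[1/K,K]$ is chosen afresh at each step. The *trace* of an execution is its sequence of labels.

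We call a $1$-execution from an integer state *exact*. Exact executions give the usual deterministic semantics, and they are $K$-executions for every $K$. In turn, every $K$-execution is permitted under qualitative semantics.

**Example 1.** Consider the policy "while $x\ge3$ do $\ominus x;\ominus x;\oplus x$", a guarded version of an example of Srivastava (2023). It does not terminate under qualitative semantics, so Sieve rejects it. However, for $K<\sqrt2$ each iteration lowers $x$ by at least $2/K-K>0$, so every $K$-execution is finite.

### 3.1 Robust Termination Tests

**Definition 3.** A *$K$-robust test* for a class of policies is an algorithm that takes a policy in the class and an integer state $s_0$, always halts, and returns "terminating" or "unknown". It must satisfy two conditions.

- If it returns "terminating", then every exact execution from $s_0$ is finite.
- If every $K$-execution from $s_0$ is finite, then it returns "terminating".

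A robust test can exist even when termination is undecidable, because it may give either answer when termination depends on the errors.

## 4. Constructing and Analyzing Policies with Imprecise Effects

### 4.1 Exact Registers from Imprecise Variables

Fix an integer $K\ge2$, and write $\mathrm{dec}(x)$ for "if $x>0$ then $\ominus x$". The routines below test variables only for zero. Repetitions of constant length are unrolled in the control states. The scratch variables $y$ and $t$ are zero before and after each call of Exp or Log.

```
Pour(x,x';a,b): repeat { a times dec(x); if x=0 exit; b times ⊕x' }
Double(y):      Pour(y,t;1,K²); Pour(t,y;1,2K²); 5K³ times ⊕y
Halve(x):       Pour(x,t;2K²,1); Pour(t,x;K²,1)
Exp(x):         while x>0 { ⊖x; K times Double(y) };
                Pour(y,x;1,K²); 2K³ times ⊕x
Log(x):         while x>0 { Halve(x); ⊕y }; Pour(y,x;1,1)
```

A *register* is a variable that represents the number $i$ by a tower of height $i$. It has three operations, whose integer constants $\beta$ and $T$ are fixed in Lemma 2.

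```
Init(x):  Kβ times ⊕x                  (called when x=0)
Inc(x):   Exp(x)
Dec(x):   T times dec(x);
          if x=0 { Init(x); report "zero" }
          else   { Log(x);  report "decremented" }
```

Errors could accumulate if Inc and Dec alternated freely. We therefore use registers only in *sweeps*: after initialization, a number of calls of Inc is followed by calls of Dec until "zero" is reported. The end of a sweep erases all errors.

### 4.2 Decomposing Executions with Three Variables

Now fix a deterministic policy with three variables and a rational $K\in(1,2]$. Let the integer $L\ge1$ bound the numbers in its conditions. A value is *low* if it is at most $L$ and *high* otherwise. Conditions cannot distinguish between high values.

The decomposition uses a rational $\sigma>1$ and thresholds $H$, $R$ and $N$. They are computed from the policy and $K$ in Sec. 5.2.

**Definition 4.** A *checkpoint* is an integer configuration with a low variable. If at least two variables are low, the *move* from the checkpoint is one exact step. If only one is low, the move is the exact execution up to the first time another variable becomes low. In this case:

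- the variable that becomes low is the *source*;
- the variable that was low at the start is the *target*;
- the remaining variable is the *bystander*.

A move is *long* if it has a source whose initial value exceeds $H$, and *short* otherwise.

A completed move ends at a checkpoint. The *checkpoints of an exact execution* are its first checkpoint and the endpoints of the successive moves from there.

**Definition 5.** Let $u\ge v\ge w$ be the values at a checkpoint, with ties broken in a fixed order. Its *size* is $u$ and its *ratio* is $r=u/v$, taken to be infinite if $v=0$. Its *mode* consists of the control state, the ranking of the variables, and the low value $w$. The checkpoint is

- *thin* if $v\le H$;
- *balanced* if $v>H$ and $r\le R$;
- *separated* if $v>H$ and $r>R$.

There are finitely many modes.

### 4.3 The Termination Test

**Definition 6.** A *witness* in an exact execution is a pair of one of four kinds. The first kind is:

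- **(W1)** two configurations at different times with the same control state, such that each variable either has the same value in both, or is larger in the second and high throughout the segment joining them.

The other kinds are checkpoints $C_i,C_j$ of the execution, with $i<j$ and the same mode, such that $C_i,\dots,C_j$ all have size at least $N$ and one of the following holds:

- **(W2)** both are thin, $v_i=v_j$ and $u_i\le u_j$;
- **(W3)** $v_j\ge\sigma v_i$ and $r_j/r_i\in[1/\sigma,\sigma]$, and either both are balanced or all of $C_i,\dots,C_j$ are separated;
- **(W4)** all of $C_i,\dots,C_j$ are separated, $v_i\le v_j$ and $r_i\le r_j$.

**Algorithm 1.** Compute $\sigma,H,R,N$ and simulate the exact execution from $s_0$. Return "terminating" if it stops. Return "unknown" as soon as the simulated prefix contains a witness.

Witnesses of kinds (W2)–(W4) need not imply that the exact execution is infinite. We will show that they do imply the existence of an infinite $K$-execution.

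## 5. Results

We first establish universality and its consequences (Sec. 5.1), then the correctness of Algorithm 1 (Sec. 5.2), and finally the threshold (Sec. 5.3). Logarithms are to base 2 unless indicated otherwise.

### 5.1 Universality with Four Variables

**Lemma 1.** *There is an integer $A\ge2$, computable from $K$, such that Exp and Log terminate for every choice of amounts, and change a value $x$ to a value $x'$ satisfying the following bounds.*

- *For Exp: $2^x\le x'\le2^{Ax}$ whenever $x\ge1$.*
- *For Log: $x'\le A\log\max(x,A)$ always, and $x'\ge(\log x)/A$ whenever $x\ge A$.*

*Proof.* Suppose Pour starts with value $x$ in its first argument and performs $n$ blocks of increments. Then $na/K\le x\le(n+1)aK$. It therefore empties its first argument and adds to the second an amount $g$ with

$$\frac{bx}{aK^2}-b\;\le\;g\;\le\;\frac{K^2bx}{a}.$$

Moreover, $g=0$ or $g\ge1/K$.

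It follows that Double turns $y$ into a value in $[2y+K^2,\,2K^8y+5K^4]$, so it multiplies $y+1$ by a factor in $[2,6K^8]$. The loop of Exp runs between $x/K$ and $Kx+1$ times, after which

$$2^x\le y+1\le(6K^8)^{K(Kx+1)}.$$

The final value lies between $y+1$ and $2K^4(y+1)$. This gives the bounds for Exp.

Halve turns $x$ into a value in $[x/(2K^8)-2,\,x/2]$ that is zero or at least $1/K$. In particular, it divides $x+3$ by at most $2K^8$. The number $n$ of iterations in Log thus satisfies

$$\frac{\log((x+3)/3)}{\log(2K^8)}\le n\le1+\log\max(1,Kx).$$

The result lies in $[n/K^3-1,\,K^3n]$, which gives the bounds for Log when $A$ is large. ∎

**Lemma 2.** *Choose $\beta\ge2\log(4A)$ so large that $T=2A^2K^3\beta$ satisfies $2^\beta\ge4AKT$. The following hold for every choice of amounts.*

1. *After Init and $n$ calls of Inc, the next $n$ calls of Dec report "decremented", and the following call reports "zero".*
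2. *From an arbitrary value, repeated calls of Dec eventually report "zero".*

*Proof.* Define $\ell_0=\beta$, $h_0=K^2\beta$, $\ell_{i+1}=2^{\ell_i}$ and $h_{i+1}=2^{Ah_i}$. By Lemma 1, the value after Init and $n$ calls of Inc lies in $[\ell_n,h_n]$. For the descent we use the wider intervals

$$J_i=[\,\ell_i/(2A),\;2A^2h_i\,].$$

A value of at most $2A^2h_0=T/K$ is emptied by $T$ decrements, so Dec reports "zero".

Let $i\ge1$. If $x\le2A^2h_i$, then Dec either reports "zero" or produces a value of at most

$$A\log(2A^2)+A^2h_{i-1}\le2A^2h_{i-1}.$$

Since $h_i\to\infty$, this proves the second claim.

If also $x\ge\ell_i/(2A)$, the $T$ decrements remove at most $KT\le\ell_i/(4A)$. They leave at least $\ell_i/(4A)\ge A$. So Dec reports "decremented" and produces a value of at least

$$(\ell_{i-1}-\log(4A))/A\ge\ell_{i-1}/(2A).$$

Thus Dec maps $J_i$ into $J_{i-1}$, and the first claim follows. ∎

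**Theorem 1.** *Given an integer $K\ge2$, a policy $\Phi$ and an integer state $s_0$, one can construct a policy $\Phi^K$ with four variables, tested only for zero, with the following property. The finite $K$-executions of $\Phi^K$ from the zero state have the same traces as the finite exact executions of $\Phi$ from $s_0$, and likewise for infinite executions. If $\Phi$ is deterministic, so is $\Phi^K$.*

*Proof.* We use two registers $x_1,x_2$ and the scratch variables $y,t$. Following Minsky, encode the values $n_1,\dots,n_d$ of the variables of $\Phi$ as $n=\prod_ip_i^{n_i}$, where $p_i$ is the $i$-th prime. The policy initializes both registers and loads the code of $s_0$ into $x_1$.

To simulate a step, it moves $n$ from $x_1$ to $x_2$ using Dec and Inc. Meanwhile it computes $n$ modulo $\prod_ip_i^{L+1}$ in its control state, where $L$ bounds the numbers in the conditions of $\Phi$. This residue determines the truth of every condition.

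If no edge of $\Phi$ is enabled, the policy stops. Otherwise it takes an enabled edge and emits its label, if any. It then moves the number back to $x_1$, multiplying it by $p_i$, $1/p_i$ or $1$ according to the effect.

Both registers are used only in sweeps. By Lemma 2, each simulated step is finite and correct for every choice of amounts. ∎

We next consider termination from *all* initial states, which is the property required of a generalized plan.

**Theorem 2.** *Let $K\ge1$, and let $S$ be a set of policies, none of which has an infinite exact execution from any initial state.*

1. *If $S$ contains every deterministic four-variable policy whose $K$-executions from all initial states are finite, then $S$ is $\Pi^0_2$-hard.*
2. *If $S$ contains every deterministic five-variable policy whose $K$-executions from all initial states $s$ have length $O(1+\max_x s(x))$, then $S$ is not recursively enumerable.*

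*In either case, $S$ cannot be the set of policies certified by an effective proof system.*

*Proof.* Enlarging $K$ weakens the hypotheses, so assume that $K\ge2$ is an integer.

For the first claim, we reduce from the $\Pi^0_2$-complete problem of whether a Turing machine $\mathcal M$ halts on every input. Let $\Psi$ be a deterministic policy that, under exact semantics, empties all its variables except the first and runs $\mathcal M$ on the value of the first.

Our policy empties $x_2,y,t$ and initializes $x_2$. It then calls $\mathrm{Dec}(x_1)$ until "zero" is reported, calling $\mathrm{Inc}(x_2)$ after each other report. By Lemma 2 this phase ends, with some number $n$ correctly stored in $x_2$. If $n=0$, the policy stops. Otherwise it simulates $\Psi$ from the code $n$ as in Theorem 1, with the registers interchanged. Prime factors of $n$ that encode no variable have no effect.

If $\mathcal M$ halts on every input, all $K$-executions from all states are finite, so the policy is in $S$. If $\mathcal M$ diverges on input $k$, the initial value $x_1=\ell_{2^k}$ yields $n=2^k$. Every $K$-execution from that state is then infinite, so the policy is not in $S$.

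For the second claim, consider a policy that empties its four variables and simulates $\mathcal M$ on a fixed input. Add a fifth variable as a clock. It is decremented before every step, and the policy stops when it is zero. If the simulation of $\mathcal M$ halts, the policy instead enters an unclocked infinite loop.

If $\mathcal M$ does not halt, every $K$-execution has length linear in the initial clock value. If $\mathcal M$ halts, a large clock value gives an infinite exact execution. So the policy is in $S$ exactly when $\mathcal M$ does not halt. ∎

### 5.2 Termination Analysis with Three Variables

We return to the setting of Sec. 4.2. Put $\kappa=1-1/K\le1/2$, so that every amount in $[1-\kappa,1+\kappa]$ is permitted. To *reach* a configuration means to reach it by a non-empty segment of a $K$-execution.

The constants are chosen in the order

$$P,\quad\varepsilon,\quad\sigma,\quad H,\quad R,\quad R',\quad N.$$

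Lemma 3 supplies $P$. We put $c=4P$ and $\varepsilon=\kappa/(4P(c+1))$, and fix a rational $\sigma>1$ with $\sigma^3\le1+\varepsilon$. Each of $H,R,R',N$ is then taken sufficiently large relative to its predecessors. Every requirement below is a computable lower bound, so all the constants are computable.

#### 5.2.1 Stretching a Single Move

We write $x,y,z$ for the source, bystander and target of a move, and also for their initial values. Primes denote final values, so $x'=L$.

**Lemma 3.** *There is a computable $P\ge L$ such that the following hold for all large $H$. Short moves have length at most a computable constant depending on $H$. Every long move follows a path $\pi\gamma^n\pi'$, where $\gamma$ is a cycle, $\pi'$ is a non-empty prefix of $\gamma$, $|\pi|,|\gamma|\le P$, and $x/(2P)\le n\le2x$. Let $e_\xi$ be the net effect of $\gamma$ on a variable $\xi$. Then:*

1. *$e_x<0$ and $e_z\ge0$. If $e_z>0$, then $z$ is high from the end of $\pi$ onward.*
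2. *If $e_\xi=0$, then $|\xi'-\xi|\le2P$.*
3. *If $e_\xi\ne0$, then $\xi'-\xi$ has the sign of $e_\xi$, and $x/c\le|\xi'-\xi|\le cx-L$.*

*Proof.* Treat the two high variables as permanently high. This gives a deterministic system with one counter $z$, started in one of finitely many ways.

If the system does not stop, then $z$ is either low infinitely often or eventually always high. In both cases some control state recurs, either with the same value of $z$, or with a larger value and $z$ high in between. Simulation finds such a recurrence, and the path is then $\pi\gamma^\omega$ with $z$ behaving as in (1). Let $P\ge L$ bound all these $|\pi|$ and $|\gamma|$, and the lengths of the paths that stop.

A move with a source is a prefix of one of these paths. If it has more than $2P$ steps, it has the form $\pi\gamma^n\pi'$, and $e_x<0$ because the source first becomes low at its end. For each variable,

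$$\xi'-\xi=ne_\xi+b_\xi\qquad\text{with }|b_\xi|\le2P.\tag{1}$$

Taking $\xi=x$ gives $(x-L-2P)/P\le n\le x+2P$, which bounds the length of short moves. For large $H$, a long move has more than $2P$ steps, and the remaining claims follow from these bounds and Eq. (1). ∎

**Lemma 4.** *Consider a long move, and let $\alpha\ge1$ and $\hat y\ge y$. From its initial control state with values $(\alpha x,\hat y,z)$, one can reach its final control state with values $(L,\hat y',\hat z')$, for every choice of $\hat y'$ and $\hat z'$ as follows.*

1. *If $e_z=0$, then $\hat z'=z'$. If $e_z>0$, then $\hat z'=\theta\alpha z'$ for any $\theta$ with $|\theta-1|\le\varepsilon$.*
2. *If $e_y\ne0$, then $\hat y'$ is any value with $\hat y'\ge y'$ and $|\hat y'-\hat y-\alpha(y'-y)|\le\varepsilon\alpha x$.*
3. *If $e_y=0$, then $\hat y'-y'=\hat y-y$. When $y'<y$, one may instead take $\hat y'-y'=\max(0,\hat y-y-\kappa)$.*

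*Proof.* Follow the path $\pi\gamma^m\pi'$ with $m=\lceil\alpha n\rceil$. Amounts can be chosen separately for each variable. It suffices that each variable is high wherever it was high along $\pi$, $\gamma$ and $\pi'$, and has its original value elsewhere.

For a variable with $e_\xi=0$, use unit amounts. The target then repeats its original values, and the bystander repeats its original values shifted by $\hat y-y$. For the alternative in (3), enlarge one decrement of $y$ by $\min(\kappa,\hat y-y)$.

Now let $e_\xi\ne0$, and let $\Delta$ be the desired total change of $\xi$. The difference $|\Delta-\alpha(\xi'-\xi)|$ is at most $\alpha L$ for the source, $\varepsilon\alpha x$ for the bystander, and $\varepsilon\alpha cx+\alpha L$ for the target. Each of these is at most $(c+1)\varepsilon\alpha x$ when $H\ge L/\varepsilon$.

Use unit amounts on $\pi$ and $\pi'$, and give each traversal of $\gamma$ the net effect $\hat e=(\Delta-b_\xi)/m$. By Eq. (1),

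$$m(\hat e-e_\xi)=\bigl(\Delta-\alpha(\xi'-\xi)\bigr)+(\alpha-1)b_\xi+(\alpha n-m)e_\xi.$$

Since $m\ge\alpha x/(2P)$, for large $H$ we obtain

$$|\hat e-e_\xi|\le2P(c+1)\varepsilon+6P^2/H\le\kappa.$$

So $\hat e$ is realized by altering one amount in each traversal, and it has the sign of $e_\xi$.

If $e_\xi>0$, every traversal of $\gamma$, and also $\pi'$, starts at least as high as the original first traversal. If $e_\xi<0$, the final value is at least the original final value, so every traversal ends at least as high as the original last traversal. In both cases the values within a traversal are at least the corresponding original values minus $\kappa$. Those were integers above $L$, so the new values are high.

On $\pi$, the target has its original values and the other variables are shifted upward. On $\pi'$, the source has its original values, and a bystander with $e_y<0$ is shifted upward. Hence all conditions on the path hold. ∎

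#### 5.2.2 Following Moves from Enlarged Checkpoints

Until the end of Lemma 8, all checkpoints under consideration have size at least $N$. For large $N$, thin checkpoints then have $r>\max(R,R')$.

**Definition 7.** A *copy* of a checkpoint is a configuration obtained by replacing $v$ with $\hat v=\lambda v$ and $u$ with $\hat u=\mu u$, where $1\le\lambda\le\mu$. Write $\rho=\mu/\lambda$. A copy of a thin checkpoint is *admissible* if $\lambda=1$, and a copy of a balanced checkpoint is admissible if $\rho=1$. Every copy of a separated checkpoint is admissible.

When applying Lemma 4 to a copy, we take $\alpha$ to be the factor of the source. The *default* choice of $\hat y'$ is $\hat y+\alpha(y'-y)$ if $e_y\ne0$, and $\hat y+(y'-y)$ otherwise.

For admissible copies, the default satisfies $\hat y'\ge y'$. This is clear if $e_y\ge0$. If $r>R$ and the source is $u$, then $e_y<0$ is impossible, since $v$ would fall by at least $u/c>v$. In the remaining cases $\hat y\ge\alpha y$, which gives $\hat y'\ge\alpha y'$.

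We call a long move *regular* if it starts with $r>R$, has $e_z>0$, and is of one of the following two types. The stated bounds follow from Lemma 3 when $R$ is large.

- In a *minor* move, the source is $v$. Then $v'=z'\in[v/c,cv]$, $u'=y'$ and $|u'-u|\le cv$.
- In a *major* move, the source is $u$ and $e_y=0$. Then $u'=z'\in[u/c,cu]$, $v'=y'$ and $|v'-v|\le2P$.

A regular move from a separated checkpoint changes each of $v$ and $r$ by a factor of at most $B=c^2$. All other moves are *irregular*.

**Lemma 5.** *Let $C\to C'$ be an irregular move. From every admissible copy of $C$, one can reach an admissible copy of $C'$. Moreover:*

1. *If the move is short, then $C$ is thin, $C'$ is not balanced, and one can obtain $\lambda'=1$.*
2. *If the move is long and $C$ is not balanced, then $C'$ is not separated.*
3. *If $C$ is balanced and $C'$ is separated, one can obtain $\rho'=1$. If also $r'>R'$, one can instead obtain $\lambda'=1$.*

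*Proof.* There are four cases.

*The move is short.* Then $v\le H$. Repeat the move with unit amounts. The two smaller variables keep their original values, which are bounded independently of $N$. The largest variable keeps its excess over its original value. So $\lambda'=1$, and $C'$ is not balanced.

*The move is long and $e_z=0$.* Then $z'\le L+2P\le H$, so $C'$ is thin and its largest variable is $y$. The default choice gives an admissible copy.

*The move is long, $e_z>0$ and $r>R$.* Since the move is irregular, the source is $u$ and $e_y>0$. Both $y'$ and $z'$ lie in $[u/c,(c+1)u]$, so $C'$ is balanced. Choose $\hat z'=\mu z'$ and $\hat y'=\mu y'$. The latter differs from the default by $(\mu-\lambda)v\le\varepsilon\mu u$, so Lemma 4 permits it.

*The move is long, $e_z>0$ and $C$ is balanced.* The default gives $\hat y'=\lambda'y'$ for some $\lambda'\ge1$. If $e_y\ne0$, then $\lambda'=\lambda$. Otherwise $|\hat y'-\lambda y'|\le2P\lambda$ and $y'\ge H-2P$. In either case $\lambda'/\lambda\in[1/\sigma,\sigma]$, so we may choose $\hat z'=\lambda'z'$. This gives $\rho'=1$, which is admissible if $C'$ is not thin.

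Suppose, in this last case, that $r'>R'$. This includes the possibility that $C'$ is thin. Since $u'\le(R+c)x$, a large $R'$ ensures

$$v'<x\cdot\min\{\varepsilon,\,1/c,\,1/(2R)\}.$$

We know that $z'\ge x/c$, and that $e_y\ge0$ would give $y'\ge x/(2R)$. Hence $v'=y'$ and $e_y<0$. The choice $\hat y'=y'$ differs from the default $\lambda y'$ by at most $\varepsilon\lambda x$. Together with $\hat z'=\lambda z'$, it gives a copy with $\lambda'=1$. ∎

Regular moves offer a choice between reducing $\rho$ and reducing $\lambda$.

**Lemma 6.** *Let $C\to C'$ be a regular move. From every admissible copy of $C$, one can reach a copy of $C'$ of either of the following kinds.*

- ***Ratio reduction:*** *$\rho'=\max(1,\rho/\sigma)$.*
- ***Scale reduction:*** *$\rho'\ge\sigma$ unless $\lambda'=1$. For a minor move, $\lambda'=\max(1,\lambda/\sigma^2)$. For a major move, the excess $\hat v-v$ is unchanged if $v'\ge v$, and becomes $\max(0,\hat v-v-\kappa)$ otherwise.*

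*Proof.* For a minor move, use the default value $\hat u'=\mu'u'$. Then $\mu'\ge1$ and $|\hat u'-\mu u'|\le\mu cv$. Thus $\mu'/\mu\in[1/\sigma,\sigma]$ for large $R$. We choose the factor $\lambda'$ of the target as follows.

- For ratio reduction, take $\lambda'=\mu'/\rho'$. This equals $\mu'$ if $\rho'=1$ and is at least $\lambda$ otherwise, so $\lambda'\ge1$.
- For scale reduction, take the stated $\lambda'$. If $\lambda'>1$, then $\rho'=\sigma^2\mu'/\lambda\ge\sigma\rho$.

For a major move, choose $\hat v'$ by Lemma 4(3), with the excess stated under scale reduction. If $C$ is thin, then $\lambda'=\lambda=1$. Otherwise $|\hat v'-\lambda v'|\le2P\lambda$ and $v'\ge H-2P$. In both cases $\lambda'\ge1$ and $\lambda'/\lambda\in[1/\sigma,\sigma]$. Give the target the factor $\mu'=\rho'\lambda'$, where $\rho'=\max(1,\rho/\sigma)$ for ratio reduction and $\rho'=\sigma\rho$ for scale reduction.

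All these choices use $\theta\in[\sigma^{-2},\sigma^2]$ in Lemma 4, so they are permitted. ∎

Ratio reduction preserves $\rho=1$, and scale reduction preserves $\lambda=1$.

#### 5.2.3 Crossing the Separated Checkpoints

An admissible copy needs $\lambda=1$ at a thin checkpoint and $\rho=1$ at a balanced one. Passing from one kind to the other may require removing an arbitrarily large factor. We do this by repeating whole sequences of moves.

We use the following elementary fact. Suppose each position $k$ of a sequence has one of finitely many modes and a natural number $a_k$, bounded by a computable function of $k$. Then within a computable distance of any starting position, there are $k<k'$ with the same mode and $a_k\le a_{k'}$. Indeed, without such a pair, a mode first seen at position $k$ occurs at most $a_k+1$ times. Induction on the number of modes seen then bounds the length.

**Lemma 7.** *Let $C_0,\dots,C_j$, with $j\ge1$, be consecutive checkpoints such that $C_0$ and $C_j$ are not separated. From every admissible copy of $C_0$, either there is an infinite $K$-execution or one can reach an admissible copy of $C_j$.*

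*Proof.* By induction on $j$, we may assume that $C_1,\dots,C_{j-1}$ are separated.

Consider the first move. If it is irregular, Lemma 5 applies. If it is regular, it is a major move from a thin checkpoint. Then $C_1$ is not balanced, and scale reduction gives $\lambda=1$. This settles $j=1$.

Let $j>1$. If $C_0$ is thin, the first move is short or major by Lemma 5(2). We then reach a copy of $C_1$ with $\lambda=1$, and $v_1\le H'$ for a constant $H'$ independent of $N$. If $C_0$ is balanced, we have the choices in Lemma 5(3).

By Lemma 5(2), all moves between separated checkpoints are regular. If the last move is irregular, Lemmas 6 and 5 finish the proof. Assume therefore that all moves from $C_1$ onward are regular. Since either $\rho=1$ or $\lambda=1$ can be preserved, only two cases remain.

**Case A: $C_0$ is thin and $C_j$ is balanced.** We have $r_1\ge N/H'$ and $r_j\le R$. Thus $j$ exceeds any prescribed constant when $N$ is large.

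Since $v_k\le B^kH'$, there is a constant $m$ independent of $N$, and positions $1\le k<k'\le m$, with equal modes and $v_k\le v_{k'}$. A copy of $C_{k'}$ with $\rho\ge B^m$ is also a copy of $C_k$, because

$$\hat v\ge v_k\qquad\text{and}\qquad\hat u/\hat v\ge B^mr_{k'}\ge r_k.$$

Advance by ratio reduction. Whenever we arrive at a copy of $C_{k'}$ with $\rho\ge B^m$, regard it as a copy of $C_k$ and continue from there. If this happens forever, we have an infinite $K$-execution. Otherwise we leave $C_{k'}$ with $\rho<B^m$. For large $N$, at least $\log_\sigma B^m$ moves remain, so we reach a copy of $C_j$ with $\rho=1$.

**Case B: $C_0$ is balanced, $r_1\le R'$, and $C_j$ is thin.** Advance by scale reduction. It suffices to obtain $\lambda=1$ at some point.

Call $k<k'$ a *return* if the modes agree and $\sigma r_{k'}\ge r_k$. A copy of $C_{k'}$ reached by scale reduction with $\hat v>\max(v_k,v_{k'})$ has $\rho\ge\sigma$. It is therefore also a copy of $C_k$. To *pump* the return, go back to position $k$ whenever this inequality holds. Either we obtain an infinite $K$-execution, or we leave $C_{k'}$ with

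$$\hat v\le\max(v_k,v_{k'}).\tag{2}$$

Since $r_k\le B^kR'$, the elementary fact applies to $a_k=\lfloor\log_\sigma r_k\rfloor$. It gives computable positions $1=m_0<m_1<\cdots$, independent of $N$, such that each window $W_i=[m_i,m_{i+1}]$ lying before $j$ contains a return. Choose an integer $\tau\ge1$ with $\sigma^{2\tau}\ge2B^{m_1}$, and put

$$M=m_{\tau+1},\qquad V=N/(R'B^M).$$

We have $v_k\ge V$ for $1\le k\le\min(j,M)$. By taking $N$ large, we make $V$ as large as needed relative to the other constants. In particular $V>2H$, so $j>M$.

Suppose first that each of $W_1,\dots,W_\tau$ contains a minor move. Pump the return in $W_0$. By Eq. (2), we leave it with $\lambda\le B^{m_1}$. Up to position $M$, each major move multiplies $\lambda$ by at most $1+2P/V$, and these factors have product at most $2$. Each minor move divides $\lambda$ by $\sigma^2$ or sets it to $1$. By the choice of $\tau$, we have $\lambda=1$ at position $M$.

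Otherwise some window contains only major moves. Pump its return. By Eq. (2), we leave it with $\hat v-v\le2PM$ and $v\ge V$. Major moves do not increase this excess, and $v$ must eventually fall below $V/2$.

If a minor move starts before that fall, the first such move starts with $\lambda\le1+4PM/V\le\sigma^2$, and it gives $\lambda=1$. If none does, at least $V/(4P)$ major moves decrease $v$ before any minor move. Each removes $\kappa$ from the excess until it is zero. Since $\kappa V/(4P)\ge2PM$, we again obtain $\lambda=1$. ∎

#### 5.2.4 Correctness of the Test

**Lemma 8.** *If the exact execution from $s_0$ contains a witness, then there is an infinite $K$-execution from $s_0$.*

*Proof.* The segment of a (W1) witness can be repeated forever with unit amounts.

For the other kinds, we show that from every admissible copy of $C_i$, either there is an infinite $K$-execution or one can reach an admissible copy of $C_i$ again. This suffices, because $C_i$ is an admissible copy of itself.

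Unless we find an infinite $K$-execution, we reach an admissible copy of $C_j$. This follows from Lemma 7, or from Lemma 6 if all the checkpoints are separated. For (W2) and (W4), that copy is already an admissible copy of $C_i$.

For (W3), the last move is long with $e_z>0$, and its target is one of the two largest variables of $C_j$. Lemmas 5 and 6 use only $\theta\in[\sigma^{-2},\sigma^2]$, whereas Lemma 4 permits all of $[\sigma^{-3},\sigma^3]$. We can therefore adjust the target in the last move so that $\hat u/\hat v$ is multiplied by $r_i/r_j$. Afterwards,

$$\hat u/\hat v=\rho r_i\qquad\text{and}\qquad\hat v\ge v_j/\sigma\ge v_i.$$

This is an admissible copy of $C_i$. ∎

**Lemma 9.** *Every infinite exact execution contains a witness.*

*Proof.* Suppose there is no witness of kind (W1). Then no configuration repeats.

Also, no two fixed variables remain high forever. If they did, the third would either take one low value infinitely often or be eventually always high. Dickson's lemma, that every infinite sequence in $\mathbb N^d$ has an infinite coordinatewise non-decreasing subsequence, would then give (W1).

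Hence a first checkpoint exists, every move ends, and the sizes of the checkpoints tend to infinity. If infinitely many checkpoints are thin, infinitely many of them share a mode and a value of $v$, and we obtain (W2).

Otherwise, either infinitely many are balanced or all sufficiently late ones are separated. Restrict attention to the balanced ones in the first case and to the late ones in the second, and then to a single mode that occurs infinitely often.

If the ratios have a bounded subsequence, they have a convergent one. Along it $v=u/r\to\infty$, which gives (W3). If the ratios tend to infinity, all late checkpoints are separated, and a subsequence with non-decreasing $v$ gives (W4). ∎

**Theorem 3.** *Given a deterministic policy with at most three variables, an integer state $s_0$ and a rational $K>1$, Algorithm 1 halts. If it returns "terminating", the exact execution from $s_0$ is finite. If it returns "unknown", some $K$-execution from $s_0$ is infinite.*

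*Proof.* Add unused variables if necessary, and replace $K$ by $\min(K,2)$, which only removes executions. The algorithm halts by Lemma 9. Its first answer is correct by construction, and its second by Lemma 8. ∎

The infinite executions constructed here use non-unit amounts only on high values, and all their low values are integers. The theorem therefore does not depend on truncating decrements at zero.

### 5.3 The Threshold

**Theorem 4.** *For every $K>1$, deterministic policies with $d$ variables admit a $K$-robust test if and only if $d\le3$. In particular, the number of variables in Theorem 1 cannot be reduced.*

*Proof.* For $d\le3$, apply Theorem 3 with a rational bound in $(1,K]$.

For $d\ge4$, compile a two-counter machine by Theorem 1, using an integer bound of at least $K$. If the machine halts, every $K$-execution of the compiled policy is finite, so a robust test must return "terminating". Otherwise its exact execution is infinite, so the test must return "unknown". The test would thus decide the halting problem.

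For the same reason, a compilation into three variables would contradict Theorem 3. ∎

## 6. Conclusions

The undecidability of termination for generalized plans does not come from exact arithmetic. For any known bound on the imprecision, four counters support error-free universal computation, and no effective method certifies all plans that tolerate the errors. With three counters, arbitrarily small imprecision permits a robust test for deterministic policies from a given initial state, although exact termination is already undecidable with two.

Several questions remain open. We have not determined whether the three-variable test extends to non-deterministic policies, or to termination from all initial states at once. Its complexity is also unknown, as is the least overhead needed for reliable simulation.
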